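# CERT-MEC: Certifying How Much to Trust Imperfect Priors in a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal prior is most valuable on the edges that observational data cannot orient, and on those edges the data cannot check it. We show that trust can still be learned there, edge by edge, and certified without ground truth. Let $\nu$ be the verification number, the fewest single-node interventions that identify the true DAG. Suppose the prior errs independently across edges, with arbitrary unknown accuracies that are no worse than chance. For every $a$, our polynomial-time procedure **CERT-MEC** orients all but $a$ of the undirected edges and reports a high-probability bound on its own number of mistakes. If all but $a$ edges, at unknown positions, have accuracy at least $(1+\varepsilon)/2$, the reported bound is

$$\widetilde O\!\left(\frac{\nu}{\varepsilon^2}+\frac{\sqrt{\nu a}}{\varepsilon}\right).$$

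This rate is minimax optimal up to logarithms for all $\nu$, all $a$ and all $\varepsilon\le1/16$. An oracle that knows the accuracies pays only the first term, so the second is the price of learning trust. For $a=0$ and fixed accuracy, order $\nu$ is optimal up to logarithms on every individual equivalence class. Worse-than-chance entries are tolerated within a declared budget. The analysis rests on an exact formula for the VC dimension of a Markov equivalence class.

## 1 Introduction

Without further modelling restrictions, observational data determine a causal DAG only up to Markov equivalence [2]. The remaining edges must be oriented by experiments or by outside knowledge. That knowledge often comes from experts or language models whose accuracy is unknown and varies from edge to edge [17, 21].

Shan and Zhou [24] propose learning a trust level for each edge from the agreement between prior and data, and they seek a guarantee that doing so is safe. Their safety bound concerns excess prediction risk. Their consistency theorem assumes equal noise variances, under which the data already identify the DAG. Inside an equivalence class every member fits the data equally well, so agreement with the data says nothing about direction. The question is whether trust can be learned *on the edges where the prior is the only evidence*.

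We introduce **CERT-MEC** (**C**ertified **E**dge-wise **R**eliability and **T**rust in a **M**arkov **E**quivalence **C**lass), which checks the prior against the class itself. A class can have far more undirected edges than degrees of freedom, and it then acts as an error-correcting code. The procedure backs a set of arrows only when every DAG contradicting many of them agrees markedly less with the prior.

Our contributions:

- **Dimension of an equivalence class.** Its VC dimension is the number of variables minus the number of maximal cliques of its undirected part. This lies between $\nu$ and $2\nu$ (Theorem 1).
- **Certified per-edge trust.** CERT-MEC runs in polynomial time on every class. Its error bounds are valid without knowledge of the accuracies, and they adapt to them (Theorem 2). The reliable edges need no community, smoothness or feature structure.
- **The price of learning trust.** Both terms of the rate are necessary (Theorem 3). Among $m$ undirected edges, an oracle needs about $\nu/\varepsilon^2$ reliable ones to orient accurately. A learner needs about $\sqrt{\nu m}/\varepsilon$ in the worst case (Corollary 5).

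## 2 Related Work

**Imperfect experts.** Meek's rules [20] propagate correct background knowledge, but one wrong arrow can force many others [22]. The closest formulation to ours is that of Long et al. [17]. They shrink a known class greedily, using an expert with a specified error rate, and give no bound on the attainable number of errors. Hiremath et al. [14] use an expert to order independence tests, and Choo et al. [7] use advice to save interventions. Mohsin et al. [21] certify the admission of language-model arrows by calibrating on independent graphs with known answers, and find their pools of such graphs too small. Our certificate uses one graph and no answers, and assumes independent errors instead. Error control for the data-driven step is a separate problem [15].

**Structure of equivalence classes.** Porwal et al. [23] and Choo et al. [8] relate verification to maximal cliques and covered edges. Our recursion is a form of the clique-picking method of Wienöbst et al. [26], and its blocks are the clique blocks of [23]. The proof of Theorem 1 combines Chickering's theorem [6] with an elimination step in the style of oriented matroids [4].

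**Noisy sorting and abstention.** For a single clique with every edge reliable, estimation is noisy sorting [5]. Mao et al. [18] give its minimax rate and a multistage algorithm for homogeneous noise. Graf et al. [11] treat monotone heterogeneous noise efficiently. We need a relaxation that supports certification without monotonicity, and we prove the required statement directly. It draws on the small factorization norm of triangular matrices, as used in [13], and on rounding by scores [9].

The basic margin argument is standard [19]. Choosing abstentions by a min–max program is an idea of Balsubramani [3] and of Kalai and Kanade [16]. The classification result of [16] assumes noiseless labels and an exact optimization oracle. Here the labels are noisy and exact optimization is NP-hard, already for cliques [1].

## 3 CERT-MEC: Prior Integration via Certified Trust

### 3.1 Problem Formulation

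Let $H=(V,E)$ be the undirected part of the essential graph of the true DAG. It has $d$ vertices, $m\ge1$ edges and $r$ maximal cliques, counting isolated vertices. The graph $H$ is chordal. The members of the class correspond to the set $\mathcal M$ of acyclic orientations of $H$ in which every parent set is a clique [2]. Put

$$q=d-r.$$

The verification number of every member satisfies $q/2\le\nu\le q$ [23, 8].

Vectors $x\in\mathbb R^E$ are written antisymmetrically, with $x_{uv}=-x_{vu}$, and $x_{uv}=1$ means $u\to v$. Inner products count each edge once. The distance $D(x,y)=\frac12\sum_e|x_e-y_e|$ counts disagreements between orientations. The truth is $\sigma^\star\in\mathcal M$.

As in [24], the prior is a matrix $\mathbf P\in[0,1]^{d\times d}$. Define the vote and the *reliability* of an edge by

$$Y_{uv}=P_{uv}-P_{vu},\qquad \theta_e=\mathbb E[Y_e]\,\sigma^\star_e\in[-1,1].$$

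If both entries are binary and correct with probability $\mathrm{acc}_e$, then $\theta_e=2\,\mathrm{acc}_e-1$. For a failure probability $\delta\in(0,1)$, set

$$\ell=\lceil\log_2d\rceil+1,\qquad L=\ln(100d/\delta),\qquad\gamma=16\ell^4L,\qquad\Lambda=\gamma q .$$

Thus $\Lambda=O(\nu\log^4d\,\log(d/\delta))$.

### 3.2 A Localized Relaxation of the Class

**Schemes.** For a connected vertex set $W$, let $\partial W$ be its set of outside neighbours. A *scheme on $W$* consists of a maximal clique $K$ of $H$ with $\partial W\subsetneq K\subseteq\partial W\cup W$, together with a scheme on each component of $H[W\setminus K]$. It creates the *block* $B=K\cap W$ and directs every edge between $B$ and $W\setminus K$ away from $B$.

A scheme for $H$ is a scheme on each component. It directs all edges except those inside blocks. Every $W$ that occurs is a component of $H$, or of $H-K$ for some maximal clique $K$. There are therefore $O(d^3)$ candidate blocks.

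**Relaxing one block.** Let $\pi$ be an order of a block $B$. Halve it recursively, producing *splits* $(A,A')$ with $A$ before $A'$. Each pair in $B$ is separated by exactly one split. For $x\in[-1,1]^{E(B)}$, let $F_{A,A'}(x)$ be the matrix with entries $(1-x_{uv})/2$, for $u\in A$ and $v\in A'$. Define

$$Q(\pi)=\Big\{x\in[-1,1]^{E(B)}:\ \|F_{A,A'}(x)\|_*\le\ell^{3/2}\|F_{A,A'}(x)\|_1^{1/2}\ \text{ for every split}\Big\}.\tag{1}$$

Here $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_1$ is the sum of the entries. This set is convex. It contains every order of $B$, and it limits how well points near $\pi$ can fit noise (Lemmas 8 and 9).

**Centring.** On each candidate block, start from any order $\pi$ and repeat the following $2\ell$ times. Maximize $\langle Y,x\rangle$ over $Q(\pi)$ to within $1$, then replace $\pi$ by the order of increasing scores $\sum_{w\in B\setminus\{v\}}(1+x_{wv})/2$. Call the result $\pi_B$.

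Let $\mathcal X$ be the set of vectors that follow some scheme outside its blocks and lie in $Q(\pi_B)$ on each block $B$. Each point is stored with its scheme. Its *companion* $\sigma_x\in\mathcal M$ has the same scheme and uses the orders $\pi_B$. Write $\kappa(x)=D(x,\sigma_x)$.

Let $\hat x$ maximize $\langle Y,x\rangle$ over $\mathcal X$ to within $1$. The estimated DAG is $\hat\sigma=\sigma_{\hat x}$, and we put $\hat\kappa=\kappa(\hat x)$.

### 3.3 Per-Edge Trust Learning

A *trust field* gives a weight $z_{uv}\ge0$ to each possible arrow, with $z_{uv}+z_{vu}\le1$. Let $\mathcal Z_a$ be the set of fields of total weight $m-a$. The weight contradicted by $x$ is

$$\mathrm{err}(z,x)=\sum_{(u,v)}z_{uv}\,\frac{1-x_{uv}}2 .$$

For each $\eta\in\{1,\frac12,\dots,2^{-\ell}\}$ we minimize the convex function

$$\Phi_\eta(z)=\max_{x\in\mathcal X}\big[\eta\,\mathrm{err}(z,x)+\langle Y,x-\hat x\rangle\big]\tag{2}$$

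over $\mathcal Z_a$. This yields a field $z$ and a number $\varphi$ with $\Phi_\eta(z)\le\varphi\le\min_{\mathcal Z_a}\Phi_\eta+1$. Put

$$\Gamma_{a,\eta}=\frac{3\varphi+4b+8\sqrt{\Lambda(a+\hat\kappa)}}{\eta}+\frac{16\Lambda}{\eta^2},\qquad\Gamma_a=\min_\eta\Gamma_{a,\eta},\tag{3}$$

where $b$ is the budget in Assumption 2 below. The field attaining $\Gamma_a$ is rounded at random to $m-a$ arrows (Appendix A). The reported certificates are

$$U_a=\min\{m-a,\ 3\Gamma_a\},\qquad\overline U=\min\Big\{m,\ \min_a\,(\hat\kappa+a+2\Gamma_a)\Big\}.$$

### 3.4 Optimization

Linear functions are maximized over $\mathcal X$ by dynamic programming over schemes, with one convex program per block. That routine also supplies subgradients for (2). Appendix A shows that the total running time is polynomial.

### 3.5 Theoretical Properties

Appendix B contains the proofs. Throughout, $C$ and $c$ denote positive absolute constants.

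**Assumption 1 (Independent errors).** The graph $H$ is given, and the votes $(Y_e)_{e\in E}$ are independent.

**Assumption 2 (Budget).** A number $b\ge0$ with $\sum_e\max(-\theta_e,0)\le b$ is given.

The choice $b=0$ says only that no edge is worse than a coin flip. It allows a prior that is pure noise.

**Theorem 1 (Dimension of a Markov Equivalence Class).** *The largest set of edges on which $\mathcal M$ realizes every orientation has exactly $q=d-r$ elements. Hence the VC dimension of $\mathcal M$ lies in $[\nu,2\nu]$, and $2^q\le|\mathcal M|\le d^{2q}$.*

**Theorem 2 (Certified Per-Edge Trust).** *Given $(H,Y,b,\delta)$, CERT-MEC runs in randomized polynomial time. It returns $\hat\sigma\in\mathcal M$ with a number $\overline U$. For each $a\in\{0,\dots,m-1\}$ it also returns arrows on exactly $m-a$ edges with a number $U_a$. Under Assumptions 1 and 2, with probability at least $1-\delta$, the following hold for all $a$ simultaneously.*

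*(a) Safety. At most $U_a$ of the $m-a$ arrows are wrong, and $D(\hat\sigma,\sigma^\star)\le\overline U$.*

*(b) Adaptivity. For every $\varepsilon\in(0,1]$ such that at most $a$ edges have $\theta_e<\varepsilon$,*

$$U_a\le C\Big(\frac\Lambda{\varepsilon^2}+\frac{\sqrt{\Lambda a}}\varepsilon+\frac b\varepsilon\Big),\qquad\overline U\le C\Big(\frac\Lambda{\varepsilon^2}+a+\frac b\varepsilon\Big).$$

The algorithm is told neither $\varepsilon$ nor which edges are reliable. The DAG $\hat\sigma$ does not depend on $b$ either. Its error bound therefore holds for arbitrary reliabilities, with $b=\sum_e\max(-\theta_e,0)$.

In the next theorem, a *procedure* is any randomized rule that orients $m-a$ edges, with no limit on computation.

**Theorem 3 (Necessity of Each Term).**

*(a) For every chordal $H$, every $\varepsilon\in(0,1)$ and every procedure, there are a truth and a prior with $\theta\equiv\varepsilon$ under which the expected number of wrong arrows is at least $(1-\varepsilon)(q-2a)/4$.*

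*(b) For all integers $\nu\ge1$ and $a\ge0$ and all $\varepsilon\in(0,1/16]$, there is a graph $H$ with $q=\nu$ and*

$$m-a\ \ge\ c\Big(\frac\nu{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac{\nu a}{\ln(a+2)}}\Big)$$

*with the following property. Every procedure makes at least $(m-a)/8$ expected mistakes for some truth and some prior having $\theta_e=0$ on exactly $a$ edges and $\theta_e=\varepsilon$ on the rest.*

*(c) Let $0<\varepsilon\le\min(b,1)$, and let $H$ be a path with $\lfloor b/\varepsilon\rfloor$ edges. Suppose a certificate $U_0$ is valid with probability $1-\delta$ whenever Assumptions 1 and 2 hold. Then for some prior with $\theta\equiv\varepsilon$, we have $U_0\ge\lfloor b/\varepsilon\rfloor/2$ with probability at least $1-2\delta$.*

**Corollary 4 (Optimality on Every Class).** *Fix $\varepsilon\in(0,1)$ and consider priors with all $\theta_e\ge\varepsilon$. On every class, the minimax expected number of misoriented edges is $\Omega_\varepsilon(\nu)$, and $\hat\sigma$ achieves $O_\varepsilon(\nu\log^5d)$.*

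**Corollary 5 (The Price of Learning Trust).** *Let $b=0$, and suppose $N$ edges have $\theta_e\ge\varepsilon$.*

*(a) An oracle that knows these edges can orient them with $O(\nu\log(d/\delta)/\varepsilon^2)$ mistakes, with probability $1-\delta$.*

*(b) Without knowing them, CERT-MEC orients $N$ edges with a certified error fraction that tends to zero as $N\varepsilon/\sqrt{\Lambda m}\to\infty$.*

By Theorem 3(b), the threshold $N\approx\sqrt{\nu m}/\varepsilon$ cannot be lowered in general by more than logarithmic factors.

## 4 Worked Examples

**Banded systems.** Let $i\to j$ whenever $0<j-i\le k$, with $k\le d/2$. There are no v-structures, so the data orient none of the $m\asymp dk$ edges. Here $q=k$. A prior of accuracy $0.6$ is wrong on $\Theta(dk)$ edges, while $\hat\sigma$ is wrong on $\widetilde O(k)$. Now let an arbitrary unknown half of the edges carry pure noise. CERT-MEC still orients half of all edges, and certifies $\widetilde O(k\sqrt d)$ mistakes.

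**Complete graphs.** Here $q=d-1$. For $a=0$ the certificate is $\widetilde O(d/\varepsilon^2)$. This matches the minimax estimation rate of noisy sorting [18] up to logarithms.

**Disjoint edges.** Here $q=m$. The class imposes no constraint, so there is nothing to check the prior against, and Theorem 3(a) shows that a constant fraction of errors remains.

## 5 Conclusion and Limitations

The verification number was introduced to count experiments. It also governs how well an unreliable prior resolves Markov equivalence, and how tightly the answer can be certified. Unequal accuracies cost at most logarithmic factors in the worst-case rate as long as all exceed $(1+\varepsilon)/2$. Having to abstain on $a$ edges without knowing which are unreliable costs a further $\sqrt{\nu a}/\varepsilon$.

**Limitations.**

1. The essential graph is taken as given. If it is estimated from an independent sample and is wrong, Theorem 2 holds relative to any fixed member of the estimated class. Each false arrow of that member adds at most one to the required budget.
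2. Errors must be independent, and mostly no worse than chance. A prior that coherently describes a wrong member cannot be detected, as Theorem 3(c) shows.
3. Class-by-class optimality is proved for $a=0$ and fixed accuracy. The joint dependence on $(\nu,a,\varepsilon)$ is optimal in the worst case over classes.
4. The rounded arrow sets need not extend to a member of the class, although $\hat\sigma$ is always a member.
5. The constants and logarithmic factors are large, and we report no experiments.

## Appendix A: Algorithm Details

**Algorithm 1 (CERT-MEC).** The input is $(H,Y,b,\delta)$.

1. List the candidate blocks and compute each $\pi_B$.
2. Compute $\hat x$, $\hat\sigma$ and $\hat\kappa$.
3. For each $a$, solve (2) for every $\eta$. Keep the field $z$ attaining $\Gamma_a$.
4. Independently on each edge, report $u\to v$ with probability $z_{uv}$, report $v\to u$ with probability $z_{vu}$, and otherwise abstain.
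5. If there are too many abstentions, orient the excess arbitrarily. If there are too few, drop arbitrary arrows. Return the resulting $m-a$ arrows and the certificates.

**Optimization over $Q(\pi)$.** This convex set lies in the unit cube and contains every $x$ with $\|x\|_\infty\le1/(2d)$. Indeed, for such $x$ the left side of (1) is at most $\frac34\sqrt{|A||A'|}$, while the right side is at least $\sqrt{2|A||A'|}$. The ellipsoid method [12] therefore maximizes linear functions over it to any inverse-polynomial accuracy in polynomial time. A slight contraction toward $0$ makes the output exactly feasible.

**Optimization over $\mathcal X$.** For weights $Z$, use the recursion

$$\mathrm{Val}(W)=\max_K\Big[\max_{x\in Q(\pi_{K\cap W})}\langle Z,x\rangle+\sum_{\substack{uv\in E\\u\in K\cap W,\ v\in W\setminus K}}Z_{uv}+\sum_{W'}\mathrm{Val}(W')\Big].$$

Here $K$ ranges over the cliques admissible for $W$, and $W'$ over the components of $H[W\setminus K]$. An empty maximum is $-\infty$. Since $\partial W'\subseteq K$, each $W'$ is a component of $H-K$, so there are at most $d(d+1)$ states. Accuracy $1/(4d)$ per block gives total accuracy $1/4$.

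**Minimization of (2).** For fixed $z$, the bracket in (2) is affine in $x$. The recursion thus gives $\Phi_\eta(z)$ to within $1/4$, together with a $1/4$-subgradient whose entries lie in $[0,1]$. The polytope $\mathcal Z_a$ has diameter at most $\sqrt{2m}$. After $O(m^2)$ steps, projected subgradient descent finds a field within $1/2$ of optimal. One more evaluation gives $\varphi$.

## Appendix B: Theoretical Analysis and Proofs

### B.1 Notation and Preliminaries

Write $\mu=\mathbb EY$ and $\xi=Y-\mu$, with $\xi=0$ on non-edges. For $x\in[-1,1]^E$,

$$\langle\mu,\sigma^\star-x\rangle=2\sum_e\theta_e\Delta_e,\qquad\Delta_e=\tfrac12|x_e-\sigma^\star_e|\in[0,1].\tag{4}$$

For $\sigma\in\mathcal M$, let $K_v=\mathrm{pa}(v)\cup\{v\}$, which is a clique. An edge $v\to w$ is *covered* if $\mathrm{pa}(w)=K_v$, and we then call $v$ a *tail*.

We use three published facts.

- If $\sigma\ne\sigma'$ lie in $\mathcal M$, some covered edge of $\sigma$ is reversed in $\sigma'$ [6].
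- The number of inversions between two orders is at most the sum of their absolute rank differences [10].
- The unit sphere of $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets [25, Chapter 4].

### B.2 Supporting Lemmas

**Lemma 6 (Tails).** *In every $\sigma\in\mathcal M$, the clique $K_v$ is maximal if and only if $v$ is not a tail. There are exactly $q$ tails.*

*Proof.* If $v\to w$ is covered, then $K_v\subsetneq K_w$.

Conversely, suppose $K_v$ is not maximal. In a topological order, let $w$ be the earliest vertex outside $K_v$ adjacent to all of $K_v$. Then $v\to w$, and acyclicity gives $K_v\subseteq\mathrm{pa}(w)$. Any further parent of $w$ would be adjacent to all of $K_v$ and earlier than $w$. Hence $v\to w$ is covered.

Each maximal clique equals $K_v$ for exactly one $v$, namely its last vertex. So there are $r$ non-tails. ∎

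**Lemma 7 (Schemes).** *Every scheme, with any order on each block, gives a member of $\mathcal M$, and its blocks satisfy $\sum_B(|B|-1)=q$. Every member of $\mathcal M$ arises in this way.*

*Proof.* Along the recursion, $\partial W$ lies in earlier blocks and all its edges to $W$ point into $W$. This holds for the components of $H$, and it passes to each $W'$ because $\partial W'\subseteq K=\partial W\cup B$. The orientation is therefore acyclic.

The parents of $v\in B$ are $\partial W$ and the earlier vertices of $B$. They lie in $K$, so they form a clique. Moreover, $K_v$ is maximal exactly when $v$ is last in $B$. By Lemma 6 there are $r$ blocks, which gives the sum.

Conversely, let $\sigma\in\mathcal M$. Let $W$ be connected, with all edges between $\partial W$ and $W$ pointing inward. The restriction of $\sigma$ to $W$ has a unique source $s$, since a shortest path between two sources would contain a v-structure.

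Take $w\in\partial W$, and let $v$ be its earliest child in $W$. A parent of $v$ in $W$ would be adjacent to $w$, and hence an earlier child of $w$. So $v=s$, and $K_s=\partial W\cup\{s\}$.

Follow covered edges $s=s_1\to\dots\to s_j$ until reaching a non-tail. Then $K=\partial W\cup\{s_1,\dots,s_j\}$ is maximal by Lemma 6. Each $s_i$ with $i>1$ is adjacent to $s$ and outside $\partial W$, so it lies in $W$. All parents of the $s_i$ lie in $K$, so their edges to $W\setminus K$ point outward. Every component of $H[W\setminus K]$ now satisfies the same hypothesis as $W$, and we recurse. ∎

**Lemma 8 (Staircase Matrices).** *Every order of $B$ lies in $Q(\pi)$. Consequently $\mathcal M\subseteq\mathcal X$.*

*Proof.* For an order, $F=F_{A,A'}$ is a $0/1$ matrix whose rows have nested supports. After permuting columns, each row is a prefix.

A prefix of length $y$ is the disjoint union of the intervals $((i-1)2^j,\,i2^j]$, where $j$ ranges over the nonzero bits of $y$ and $i=\lfloor y/2^j\rfloor$. Fix $j$, and let $h_i$ be the number of rows using the $i$-th interval. Each row uses at most one interval at this scale, so $\sum_ih_i\,i2^j\le\|F\|_1$.

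The scale-$j$ part of $F$ is a sum of all-ones rectangles. By Cauchy–Schwarz its nuclear norm is at most

$$\sum_i\sqrt{h_i2^j}\le\|F\|_1^{1/2}\Big(\sum_{i\le d}\frac1i\Big)^{1/2}\le\sqrt{\ell\,\|F\|_1}.$$

There are at most $\ell$ scales, which proves (1). The inclusion $\mathcal M\subseteq\mathcal X$ follows from Lemma 7. ∎

**Lemma 9 (Noise).** *There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which the following hold. For every clique $B$, every order $\pi$ of $B$ and every $x\in Q(\pi)$,*

$$|\langle\xi,x-\pi\rangle|\le2\sqrt{\gamma(|B|-1)\,D(x,\pi)}.\tag{5}$$

*For every $x\in\mathcal X$,*

$$|\langle\xi,x-\sigma^\star\rangle|\le4\sqrt{\Lambda\big(D(x,\sigma^\star)+\kappa(x)\big)}.\tag{6}$$

*Proof.* Hoeffding's inequality gives $\Pr(\langle\xi,y\rangle>t\|y\|_2)\le e^{-t^2/2}$ for fixed $y$. There are at most $(2d)^s$ pairs of disjoint sets $(A,A')$ of total size $s$. The net bound with $t^2=2sL$ shows that

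$$\|\xi_{A\times A'}\|_{\mathrm{op}}^2\le8L(|A|+|A'|)\quad\text{for all disjoint }A,A',$$

except with probability $\sum_{s\ge2}(18d\,e^{-L})^s\le\delta/4$.

Theorem 1, whose proof uses only Lemmas 6 and 7, gives $|\mathcal M|\le d^{2q}$. Hence

$$|\langle\xi,\sigma-\sigma^\star\rangle|\le2\sqrt{\Lambda D(\sigma,\sigma^\star)}\quad\text{for all }\sigma\in\mathcal M,$$

except with probability $2d^{2q}e^{-\Lambda/2}\le\delta/4$. Let $\mathcal G$ be the event that both displays hold.

Summing over the splits of $\pi$, we have

$$\langle\xi,x-\pi\rangle=-2\sum\langle\xi_{A\times A'},F_{A,A'}\rangle,\qquad\sum\|F_{A,A'}\|_1=D(x,\pi),\qquad\sum(|A|+|A'|)\le2\ell(|B|-1).$$

Duality of the operator and nuclear norms, (1), and Cauchy–Schwarz give (5).

Summing (5) over the blocks of $x$ and using Lemma 7 gives $|\langle\xi,x-\sigma_x\rangle|\le2\sqrt{\Lambda\kappa(x)}$. Finally, $\sigma_x\in\mathcal M$ and $D(\sigma_x,\sigma^\star)\le D(x,\sigma^\star)+\kappa(x)$. This yields (6). ∎

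These bounds are uniform over all orders, so they apply to orders computed from $Y$.

**Lemma 10 (Centring).** *Suppose at most $a$ edges have $\theta_e<\varepsilon$, and put $R=\Lambda/\varepsilon^2+a+b/\varepsilon$. On $\mathcal G$, every $x\in\mathcal X$ satisfies*

$$\kappa(x)\le D(x,\sigma^\star)+91R.\tag{7}$$

*Proof.* Fix a candidate block $B$ with $|B|\ge2$, and restrict all vectors to it. Since $B$ is a clique, $\sigma^\star$ restricts to an order. Put

$$\lambda=\gamma(|B|-1),\qquad\beta_B=\sum_{e\in E(B)}(\varepsilon-\theta_e)_+,\qquad R_B=\frac{\lambda}{\varepsilon^2}+\frac{\beta_B}{\varepsilon}\ge1 .$$

Consider one round, with centre $\pi$ and solution $x'$. Write $k=D(\pi,\sigma^\star)$ and $y=D(x',\sigma^\star)$. By Lemma 8, $\langle Y,x'\rangle\ge\langle Y,\sigma^\star\rangle-1$. Using (4), and (5) for both $x'$ and $\sigma^\star$,

$$\varepsilon y-\beta_B\le\tfrac12+2\sqrt{\lambda(y+k)}\le\tfrac12+\frac{\varepsilon(y+k)}9+\frac{9\lambda}\varepsilon .$$

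Thus $y\le(y+k)/9+10R_B$, that is, $4y\le k/2+45R_B$.

The scores of $x'$ are within $2y$, in $\ell_1$ distance, of the true ranks (numbered from $0$). Sorting produces a rank vector closest to the scores in $\ell_1$. The new ranks are therefore within $4y$ of the true ranks. So the new order has at most $4y\le k/2+45R_B$ inversions. After $2\ell$ rounds,

$$D(\pi_B,\sigma^\star|_B)\le d^24^{-\ell}+90R_B\le91R_B .$$

The blocks of any one scheme are disjoint, so $\sum_B\beta_B\le\varepsilon a+b$. With Lemma 7 this gives $\sum_BR_B\le R$. The triangle inequality on each block of $x$ proves (7). ∎

### B.3 Proof of Theorem 1 (Dimension)

**Step 1: Lower bound.** Take any scheme and a spanning path in each block. By Lemma 7 these paths have $q$ edges in total. Any orientation of them extends to orders on the blocks, and hence to a member of $\mathcal M$.

**Step 2: Aligned partitions.** Call $\sigma\in\mathcal M$ *aligned* with a partition $\mathcal P$ of $V$ if each part $B$ is a clique whose vertices all have the same set $\mathrm{pa}(B)$ of parents outside $B$.

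If there is an edge from part $A$ to part $B$, some vertex of $A$ is a parent of all of $B$. A directed cycle among parts would therefore give one in $\sigma$. So the parts form an acyclic graph, and all edges between two parts point the same way.

Each $\mathrm{pa}(B)\cup B$ is a clique, being $K_v$ for the last vertex $v$ of $B$. Reordering within parts therefore gives another aligned member of $\mathcal M$. Consecutive vertices of a part form a covered edge, so Lemma 6 gives

$$\sum_{B\in\mathcal P}(|B|-1)\le q.\tag{8}$$

**Step 3: Merging two parts.** Let $\sigma\ne\sigma'$ be aligned with $\mathcal P$ and have the same orders within parts. Some covered edge $u\to v$ of $\sigma$ is reversed in $\sigma'$. Its ends lie in different parts, say $u\in A$ and $v\in B$.

In $\sigma'$, the vertex $v$ is a parent of all of $A$, so it is adjacent to all of $A$. In $\sigma$ these edges point from $A$ to $B$, so $A\subseteq\mathrm{pa}(B)$. Together with $\mathrm{pa}(v)=K_u$, this gives $\mathrm{pa}(B)=\mathrm{pa}(A)\cup A$ in $\sigma$. Hence $\sigma$ is also aligned with the partition in which $A$ and $B$ are merged.

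Reorder the merged part by moving $B$ ahead of $A$. The result lies in $\mathcal M$ and is aligned with $\mathcal P$. It differs from $\sigma$ exactly on $A\times B$, where it now agrees with $\sigma'$.

Repeat this operation until a prescribed edge $e$, on which $\sigma$ and $\sigma'$ differ, is about to be reversed. At that point we have a member aligned with $\mathcal P$ after merging the two parts that meet $e$. This member agrees with $\sigma$ and $\sigma'$ wherever they agree. Moreover, $\sigma$ and $\sigma'$ differ on every edge between those two parts.

**Step 4: Upper bound.** Suppose $\mathcal M$ realizes all orientations of $e_1,\dots,e_j$. We construct partitions $\mathcal P_0,\dots,\mathcal P_j$, starting from singletons and merging two parts at each step. We maintain two properties:

- none of $e_{i+1},\dots,e_j$ lies inside a part of $\mathcal P_i$;
- every orientation of these edges is realized by a member aligned with $\mathcal P_i$.

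Both hold for $i=0$. Suppose they hold for $i<j$. Given an orientation of $e_{i+2},\dots,e_j$, choose aligned members $\sigma,\sigma'$ that realize it and differ on $e_{i+1}$. Reorder the parts of $\sigma'$ to match $\sigma$, which changes none of $e_{i+1},\dots,e_j$.

Apply Step 3 with $e=e_{i+1}$. The merged partition $\mathcal P_{i+1}$ depends only on $\mathcal P_i$ and $e_{i+1}$, and Step 3 gives both properties for it.

After $j$ merges, (8) gives $j\le q$. The Sauer–Shelah lemma now yields $|\mathcal M|\le\sum_{i\le q}\binom mi\le(m+1)^q\le d^{2q}$. ∎

### B.4 Proof of Theorem 2 (Certified Per-Edge Trust)

The running time is established in Appendix A. We work on the event $\mathcal G$.

**Step 1: Validity of the trust field.** Fix $a$ and $\eta$, let $(z,\varphi)$ be the computed pair, and put $y=\mathrm{err}(z,\sigma^\star)$. Both $\hat x$ and $\sigma^\star$ lie in $\mathcal X$, so (2) gives

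$$\eta\,\mathrm{err}(z,\hat x)\le\varphi,\qquad\eta y\le\varphi+\langle Y,\hat x-\sigma^\star\rangle.$$

In particular, $\varphi\ge0$.

For $s,t\in[-1,1]$, the number $|s-t|/2$ is at most each of

$$\frac{1-s}2+\frac{1-t}2,\qquad\frac{1+s}2+\frac{1+t}2,\qquad1.$$

Apply this to $s=\hat x_{uv}$ and $t=\sigma^\star_{uv}$. Average the three bounds with weights $z_{uv}$, $z_{vu}$ and $1-z_{uv}-z_{vu}$, then sum over edges. The result is

$$D(\hat x,\sigma^\star)\le y+\varphi/\eta+a.\tag{9}$$

By (4) and Assumption 2, $\langle\mu,\hat x-\sigma^\star\rangle\le2b$. Combining this with (6) and (9),

$$\begin{aligned}\eta y&\le\varphi+2b+4\sqrt{\Lambda(y+\varphi/\eta)}+4\sqrt{\Lambda(a+\hat\kappa)}\\&\le\varphi+2b+\frac{\eta y+\varphi}2+\frac{8\Lambda}\eta+4\sqrt{\Lambda(a+\hat\kappa)}.\end{aligned}$$

Rearranging gives $y\le\Gamma_{a,\eta}$. Since also $\varphi/\eta\le\Gamma_{a,\eta}$, inequality (9) gives $D(\hat\sigma,\sigma^\star)\le\hat\kappa+a+2\Gamma_{a,\eta}$. Hence $D(\hat\sigma,\sigma^\star)\le\overline U$.

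**Step 2: Rounding.** Condition on $Y$. Before the final adjustment, the numbers of wrong arrows and of abstentions are each a sum of independent Bernoulli variables. Their means are $y\le\Gamma_a$ and $a$.

By Bernstein's inequality, such a sum with mean $h$ exceeds $h+2\sqrt{hL}+2L$ with probability at most $e^{-2L}$. Over all $a$, the total failure probability is at most $2me^{-2L}\le\delta/2$.

Count every arbitrarily added arrow as wrong. The number of wrong arrows is then at most

$$(2\Gamma_a+3L)+(2\sqrt{aL}+2L)\le3\Gamma_a,$$

because $\Gamma_a\ge16\Lambda+8\sqrt{\Lambda a}$ and $\Lambda\ge L$. This proves (a).

**Step 3: A uniform margin.** Suppose at most $a$ edges have $\theta_e<\varepsilon$. Let $R$ be as in Lemma 10, and put

$$\Psi=\frac\Lambda{\varepsilon^2}+\frac{\sqrt{\Lambda a}}\varepsilon+\frac b\varepsilon .$$

Then $\Psi\le2R$, $\sqrt{\Lambda R}\le2\varepsilon\Psi$ and $\varepsilon\Psi\ge1$. If $\varepsilon<2^{-\ell}$, both $R$ and $\Psi$ exceed $m$, so (b) is immediate. Otherwise choose a grid point $\eta\in(\varepsilon/2,\varepsilon]$.

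Fix a set $T$ of $m-a$ edges with $\theta_e\ge\varepsilon$. Let $D_T(x)$ be the distance from $x$ to $\sigma^\star$ on $T$, so that $D(x,\sigma^\star)\le D_T(x)+a$. For every $x\in\mathcal X$, equations (4), (6) and (7) give

$$\begin{aligned}\langle Y,x-\sigma^\star\rangle&\le-2\varepsilon D_T(x)+2b+4\sqrt{\Lambda\big(2D_T(x)+93R\big)}\\&\le-\varepsilon D_T(x)+2b+\frac{8\Lambda}\varepsilon+39\sqrt{\Lambda R}\\&\le-\varepsilon D_T(x)+86\,\varepsilon\Psi .\end{aligned}\tag{10}$$

**Step 4: Comparison with the oracle field.** Let $z^\star\in\mathcal Z_a$ put weight one on the true direction of each edge of $T$. Then $\mathrm{err}(z^\star,x)=D_T(x)$. We have $\eta\le\varepsilon$ and $\langle Y,\sigma^\star-\hat x\rangle\le1$. So (10) gives $\Phi_\eta(z^\star)\le87\varepsilon\Psi$, and hence $\varphi\le88\varepsilon\Psi$.

Taking $x=\hat x$ in (10) gives $D_T(\hat x)\le87\Psi$. By (7),

$$\hat\kappa\le87\Psi+a+91R\le CR.$$

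Substituting both bounds into (3) gives $\Gamma_a\le C\Psi$. Therefore $U_a\le C\Psi$ and $\overline U\le CR$, which is (b). ∎

### B.5 Proof of Theorem 3 (Necessity)

All priors in this proof have independent votes $Y_e\in\{\pm1\}$.

**Part (a).** Fix a scheme with an order on each block, and pair off consecutive vertices within blocks. This gives $\sum_B\lfloor|B|/2\rfloor\ge q/2$ disjoint edges. By Lemma 7, reversing any subset of them gives a member of $\mathcal M$.

Draw the truth uniformly from these members. Given $Y$, each direction of each such edge has posterior probability at least $(1-\varepsilon)/2$. The procedure must orient at least $q/2-a$ of these edges, which gives the bound.

**Part (b), Step 1: Construction.** For an integer $g\ge1$, let

$$n(g)=\Big\lfloor\frac g{64\varepsilon^2\ln(16g)}\Big\rfloor .$$

Since $\varepsilon\le1/16$, we have $n(g)\ge1$ and $n(g+1)\le4n(g)$. Choose the largest $g$ with $(g-1)\nu\,n(g)\le a$. Put $n=n(g)$ and $N=\nu n$. Then $g\le a+1$, and maximality gives $a\le4gN$.

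Let $H$ consist of $\nu$ disjoint paths, each made of $n$ segments of $g$ edges. Extend one path by $a-(g-1)N$ further edges. Then $q=\nu$ and $m=N+a\le5gN$.

Direct each path from a uniformly random end. In each segment, give one uniformly random edge reliability $\varepsilon$. Give all other edges reliability $0$, and make all choices independently. Exactly $a$ edges have reliability $0$.

**Step 2: Few paths reveal their direction.** Fix a path with direction $s\in\{\pm1\}$. Let $t_j$ be $\varepsilon/g$ times the sum of the votes in its $j$-th segment, read along the path. Relative to the law $\mathbb P_0$ of fair coins, the votes on the path have density $f_s=\prod_j(1+st_j)$. With $h=n\varepsilon^2/g\le1/(64\ln(16g))$,

$$\mathbb E_0f_s^2=(1+\varepsilon^2/g)^n\le e^h .$$

Under $\mathbb P_0$, the log-likelihood ratio $\ln(f_+/f_-)=\sum_j2\operatorname{artanh}t_j$ has independent symmetric terms, each bounded in absolute value by $4|t_j|$. Comparing hyperbolic cosines shows that it is sub-Gaussian with variance proxy $16h$.

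Call the path *revealed* if $|\ln(f_+/f_-)|>1$. This has $\mathbb P_0$-probability at most $2e^{-1/(32h)}\le2(16g)^{-2}$. By Cauchy–Schwarz, under either direction it has probability at most

$$\frac{\sqrt{2e^h}}{16g}\le\frac1{10g}.$$

**Step 3: Counting mistakes.** The expected number of edges on revealed paths is at most $m/(10g)\le N/2$. So in expectation at least $N/2$ of the procedure's $N$ arrows lie on unrevealed paths. The paths are independent, so each such arrow is wrong with posterior probability at least $1/(1+e)>1/4$. The average risk is therefore at least $N/8$, and so is the risk for some fixed truth and reliabilities.

Finally, $N\ge\nu g/(128\varepsilon^2\ln(16g))$. This gives $N\ge c\nu/\varepsilon^2$. Together with $a\le4gN$ it also gives $\nu a/\varepsilon^2\le512N^2\ln(16g)$. Since $g\le a+1$, the stated bound on $m-a=N$ follows.

**Part (c).** Directing the path forward with $\theta\equiv\varepsilon$ gives the same law of $Y$ as directing it backward with $\theta\equiv-\varepsilon$. Both satisfy Assumption 2. With probability at least $1-2\delta$, the certificate is valid for both truths. The two error counts sum to $\lfloor b/\varepsilon\rfloor$, so $U_0$ is at least half of this. ∎

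### B.6 Proofs of Corollaries 4 and 5

For Corollary 4, the lower bound is Theorem 3(a) with $a=0$. For the upper bound, apply Theorem 2 with $a=b=0$ and $\delta=d^{-2}$. The failure event contributes at most $m\delta\le1$ to the expectation.

For Corollary 5(a), let the oracle maximize agreement with $Y$ on its known set of reliable edges, over $\mathcal M$. Suppose it makes $k$ mistakes there. Hoeffding's inequality and a union bound give $\varepsilon k\le\sqrt{2k\ln(|\mathcal M|/\delta)}$ with probability at least $1-\delta$. Theorem 1 then bounds $k$ as claimed.

For Corollary 5(b), take $a=m-N$ in Theorem 2 and put $t=\sqrt{\Lambda m}/(N\varepsilon)$. Since $N\le m$, we obtain $U_a/N\le C(t^2+t)$. ∎
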